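# The Optimal Convergence Rate of Resource Constrained Decentralized Federated Learning With Packet Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning (DFL) over a wireless network, packets are lost and the sender does not learn which ones. Yan and Li bounded the optimality gap of such a system after $T$ update rounds, each with $\tau_1$ local steps and $\tau_2$ broadcasts that reach each neighbor with probability $p$. Their bound does not tend to zero. For convex $\rho$-Lipschitz losses with a minimizer of norm at most $R$, we give a scheme with the same budget whose gap is at most a constant times

$$
\rho R\left[\frac1{\sqrt{\tau_1T}}+\frac1T+\frac{\sqrt\chi}{\tau_2T}\Big(1+\frac1{p\Delta}\Big)\right].
$$

Here $\chi$ is the condition number of the network and $\Delta$ is its minimum degree, suitably defined for weighted graphs. The scheme broadcasts one model-sized vector per communication round and uses no acknowledgments. We also prove a matching worst-case lower bound for linear-span algorithms, with no logarithmic gap in any parameter. In particular, once $p\ge1/\Delta$, DFL attains the optimal rate of an error-free network, even if almost all packets are lost.

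## I. Introduction

Wireless devices collect more data than they can upload, and federated learning lets them train a common model while the data stay in place. Decentralized federated learning (DFL) also removes the server, so that each device talks only to its neighbors. The accuracy it can reach then depends on the computation budget, the communication budget, the topology and the reliability of the links.

Earlier work falls into three groups: 1) reliable links, 2) changing links, and 3) lossy links. With reliable links and convex Lipschitz losses, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ local steps and $\Theta(\sqrt\chi/\varepsilon)$ communication rounds [2], [3]. If the graph may change arbitrarily, $\sqrt\chi$ must be replaced by $\chi$ [4]. For consensus and smooth losses, acceleration survives slow changes [5] and random pairwise activations [6]. All these methods need every exchange to preserve the network average, which fails when a packet is lost in one direction only. Such losses are tolerated in [7], which takes $O(\varepsilon^{-2})$ communication rounds, and in [8], [9], which treat smooth losses with unaccelerated gossip. One can also simulate reliable links by repetition or coding [10], but this costs at least order $1/p$ rounds per exchange. Finally, Yan and Li [1] combined packet errors with separate budgets $\tau_1$ and $\tau_2$. Their Theorem 1 contains the additive term $\rho\|\mathbf w^*\|_{\rm F}$, which no budget reduces.

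This paper determines the rate that is achievable in the budget and channel model of [1]. The contributions are the following.

- For every connected graph and every $p\in(0,1]$, we prove a bound with no error floor (Theorem 1). It gives $O(\sqrt\chi\,(1+1/(p\Delta))/\varepsilon)$ communication rounds. To our knowledge, the best previous guarantee under one-sided losses comes from repeating each broadcast of [2], [3]. We improve it by a factor of order $\min\{\Delta,1/p\}$ and remove its logarithm.
- We prove a matching lower bound (Theorem 2 and Corollary 1). It applies even to span algorithms that send packets of unlimited size and know all packet errors in advance.
- We derive an order-optimal split of resources between computation and communication, and show that packet errors begin to slow DFL down at $p\asymp1/\Delta$.

Section II sets up the model. Section III contains the scheme, the bounds and a comparison with earlier results. Section IV concludes, and the proofs are in the appendices.

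## II. System Model and Preliminaries

There are $N\ge2$ devices on a connected undirected graph. Device $i$ holds a loss $F_i:\mathbb R^m\to\mathbb R$ and starts from the origin. Training lasts $T$ update rounds, each consisting of $\tau_1$ local steps followed by $\tau_2$ communication rounds. Device $i$ then outputs a model $\hat w_i$. Every output is evaluated on the pooled loss:

$$
F=\frac1N\sum_{i=1}^NF_i,\qquad \mathcal E=\frac1N\sum_{i=1}^N\mathbb E\big[F(\hat w_i)\big]-\min F. \tag{1}
$$

### A. Local training model

In a local step, device $i$ queries a point $x$ and obtains a stochastic subgradient $g$. Given the past, $\mathbb E[g]\in\partial F_i(x)$.

### B. Communication model

In a communication round, each device broadcasts one vector of $\mathbb R^m$. Each neighbor receives it with probability $p$ and otherwise receives nothing. The sender gets no feedback. Deliveries are independent across rounds, across edges and of the subgradient noise. The two directions of one edge may be dependent within a round, so both reciprocal and independent channels are covered.

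### C. Preliminaries

**Assumption 1.** *Each $F_i$ is convex and $\rho$-Lipschitz, and $F$ has a minimizer $w^*$ with $\|w^*\|\le R$.*

Convexity is not assumed in [1], but it cannot simply be dropped. If every $F_i(w)$ equals $\rho\min\{\|w-w^*\|,R/2\}$ with $\|w^*\|=R$, all gradients vanish near the origin. A gradient method then keeps a gap of $\rho R/2$ forever.

**Assumption 2.** *Given the past, each stochastic subgradient satisfies $\mathbb E\|g\|^2\le\rho^2$.*

**Assumption 3.** *The mixing matrix $P$ is symmetric and doubly stochastic. For $i\ne j$, $P_{ij}>0$ exactly when $i$ and $j$ are neighbors, written $i\sim j$.*

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ be the eigenvalues of $P$, and define

$$
\chi=\frac{1-\lambda_N}{1-\lambda_2},\qquad
\Delta=\min_{(i,j):\,i\sim j}\frac{1-P_{ii}}{P_{ij}},\qquad
H=\sqrt\chi\Big(1+\frac1{p\Delta}\Big). \tag{2}
$$

We have $1\le\Delta<N$. For equal edge weights, $\Delta$ is the minimum degree.

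Put $L=(I-P)/(4(1-\lambda_N))$, $\ell_{ij}=-L_{ij}$ for $i\ne j$, and $\theta=1/(4\sqrt\chi)$. The nonzero eigenvalues of $L$ lie in $[\theta^2,1/4]$, and $\ell_{ij}\le L_{ii}/\Delta\le1/\Delta$.

Network variables are $N\times m$ matrices whose $i$-th row is stored at device $i$. We use the Frobenius inner product and write $\|x\|_M^2=\langle x,Mx\rangle$. Let $J=\mathbf 1\mathbf 1^{\top}/N$ and $\Pi=I-J$, and let $L^+$ be the pseudoinverse of $L$. Then

$$
\|L^+u\|_L=\|u\|_{L^+},\qquad \theta\|u\|_{L^+}\le\|\Pi u\|\le\|u\|_L/\theta. \tag{3}
$$

## III. Performance Analysis on Digital Transmission

### A. Digital transmission mechanism

The devices know their own weights and the scalars $p,\chi,\Delta,\lambda_N,\rho,R,\tau_1,\tau_2,T$. Let $\delta\in(0,1/10]$ be a sufficiently small absolute constant, and write $\psi_h=1-(1-p)^h$. Set

$$
r=\Big\lceil\frac1{\delta p\Delta}\Big\rceil,\quad
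k=\Big\lceil\frac1{\delta\theta}\Big\rceil,\quad
q=\max\Big\{\theta,\frac{\psi_r}4\Big\},\quad
\alpha=\frac{\psi_{rk}}4,\quad \beta=\sqrt\alpha,
$$

$$
B=\Big\lceil\frac{4rk}{\tau_2}\Big\rceil,\quad
K=\Big\lfloor\frac T{2B}\Big\rfloor,\quad n=B\tau_1,\quad
\eta=\frac R{\rho\sqrt{1+K/n}}. \tag{4}
$$

The scheme is built from three routines.

*1) Exchange.* Device $i$ keeps a memory vector $c_{ij}$ for each neighbor $j$. In $\mathrm{Ex}_h(x)$, every device broadcasts its row of $x$ in $h$ consecutive communication rounds. Let $\xi_{ij}\in\{0,1\}$ indicate that $i$ received at least one copy from $j$, and put $D_{ij}=x_i-x_j-c_{ij}$. Device $i$ computes

$$
\mathrm{Ex}_h(x)_i=\sum_{j\sim i}\ell_{ij}\Big(c_{ij}+\frac{\xi_{ij}}{\psi_h}D_{ij}\Big),
\quad\text{and then}\quad c_{ij}\leftarrow c_{ij}+\xi_{ij}D_{ij}. \tag{5}
$$

This unbiased estimate of $Lx$ is the SAGA estimator [11], applied to links.

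*2) Solver.* Given $u$, start from $z_0=y_0=\bar x_0=0$ with a fresh zero memory. For $t=0,\dots,k-1$, compute

$$
\begin{aligned}
x_t&=z_t+q\bar x_t+(1-\theta-q)y_t, & g_t&=\mathrm{Ex}_r(x_t)-u,\\
z_{t+1}&=z_t-g_t,\qquad y_{t+1}=x_t-g_t, & \bar x_{t+1}&=(1-q)\bar x_t+qx_t.
\end{aligned} \tag{6}
$$

The term $q\bar x_t$ is the negative momentum of Katyusha [12]. Define

$$
\mathrm{Sol}(u)=\frac1k\sum_{t<k}x_t,\qquad \mathrm{Avg}(u)=\frac{\mathrm{Sol}(u)}\kappa,
$$

where $\kappa$ is the value of $\frac1k\sum_{t<k}x_t$ when (6) is run on scalars with $g_t\equiv-1$. Up to a vector common to all devices, $\mathrm{Sol}(u)$ approximates $L^+u$. The matrix $\mathrm{Avg}(u)$ approximates $Ju$.

*3) Local training.* Given its rows $y$ and $z$, device $i$ sets $x_0=y$ and computes

$$
x_{l+1}=\frac{nx_l+y-z-\eta g_l}{n+1},\qquad l=0,\dots,n-1, \tag{7}
$$

where $g_l$ is a stochastic subgradient of $F_i$ at $x_l$. The routine $\mathrm{Loc}(y,z)$ returns $\tilde w=\frac1n\sum_{l=1}^nx_l$ and $w^+=(x_n+\tilde w)/2$. It is a form of communication sliding [3].

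**Algorithm 1 (DFL without acknowledgments).** All variables start at zero, including $a_{-1}$ and $\sigma_{-1}$. For $t=0,\dots,K-1$:

1. Mix the model $w_t$ and the dual variable $s_t$ with their moving averages:
$$
\begin{aligned}
v_t&=(1-\beta)w_t+\beta\bar w_t, & \bar w_{t+1}&=(1-\beta)\bar w_t+\beta w_t,\\
\sigma_t&=(1-\alpha)s_t+\alpha\bar s_t, & \bar s_{t+1}&=(1-\alpha)\bar s_t+\alpha s_t.
\end{aligned}
$$
2. Set $u_t=\sigma_t-\mathrm{Ex}_{rk}(\phi_t)$ and $\phi_{t+1}=\phi_t+\mathrm{Sol}(u_t)$. This exchange has its own memory, which is kept from one iteration to the next.
3. Set $b_t=(1-\beta)(a_{t-1}+\sigma_t-\sigma_{t-1})+\beta u_t$ and $a_t=\mathrm{Avg}(b_t)$.
4. Set $y_t=\mathrm{Avg}(v_t)$.
5. Set $(\tilde w_t,w_{t+1})=\mathrm{Loc}(y_t,\sigma_t-a_t)$ and $s_{t+1}=\sigma_t+\tilde w_t/4$.

Output $\hat w=\frac1K\sum_{t<K}\tilde w_t$, or $\hat w=0$ if $K=0$.

Steps 2–4 take $4rk$ communication rounds and fit into $B$ update rounds. Step 5 uses the local steps of the next $B$ update rounds. The total is $2BK\le T$ update rounds.

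Steps 2 and 3 estimate $J\sigma_t$. Step 3 alone would be dynamic average consensus [13], whose network average drifts under packet errors. Step 2 supplies a reference that does not drift, because $JL\phi_t=0$ for every $\phi_t$. The two are blended as in momentum-based variance reduction [14]. Step 1 adapts the anchoring of [15] and absorbs the remaining noise.

### B. Performance analysis

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Under Assumptions 1–3, for all $p\in(0,1]$ and all positive integers $\tau_1,\tau_2,T$, Algorithm 1 satisfies*

$$
\mathcal E\le\rho R\Bigg[\underbrace{\frac{12}{\sqrt{\tau_1T}}}_{\text{local training}}
+\underbrace{\frac{240}{T}}_{\text{update rounds}}
+\underbrace{\frac{C_0\sqrt\chi}{\tau_2T}\Big(1+\frac1{p\Delta}\Big)}_{\text{communication}}\Bigg]. \tag{8}
$$

*Proof:* Given in Appendix A. ∎

*Remark 1.* The bound tends to zero for all fixed $\tau_1,\tau_2$ and $p$. It needs no similarity between the local data sets. It does not depend on $m$, and it depends on $N$ only through $\chi$ and $\Delta$.

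*Remark 2.* Momentum amplifies errors along the slow modes of the network. Packet errors are independent across edges, so little of their energy falls on those modes. This was known for the network average [8], [16]. Lemma 1 extends it to the resolvent of $L$, and measuring the solver in the resolvent norm is what yields the threshold $1/\Delta$.

### C. Convergence rate analysis

For the lower bound we use the span model of [2], [4]. In a *span algorithm*, each device holds a subspace of $\mathbb R^m$, initially $\{0\}$. A local step adds a subgradient taken at a point of this subspace. A delivered packet adds the whole subspace that the sender held at the start of that communication round. The output lies in the final subspace. All choices may depend on the entire pattern of packet errors. Algorithm 1 and the digital scheme of [1] are span algorithms.

**Theorem 2.** *Suppose the graph has maximum degree $\Delta_{\max}$ and contains two sets of at least $N/4$ devices each, at distance $d\ge1$. Let $m>\tau_1T$. There are losses with exact subgradients, satisfying Assumptions 1 and 2, such that for every span algorithm and every device $i$,*

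$$
\mathbb E[F(\hat w_i)]-\min F\ge c_0\rho R\min\Big\{1,\ \frac1{\sqrt{\tau_1T}}+\frac1T+\frac d{\tau_2T}\Big(1+\frac1{p\Delta_{\max}}\Big)\Big\}, \tag{9}
$$

*where $c_0>0$ is an absolute constant.*

*Proof:* Given in Appendix B. ∎

The chain, the ring and the complete graph with equal weights have $d\asymp\sqrt\chi$ and $\Delta_{\max}\asymp\Delta$. Theorem 1 is therefore tight on each of the three topologies simulated in [1]. It is also tight for every pair of network parameters.

**Corollary 1.** *Fix $\chi_0\ge1$ and an integer $\Delta_0\ge1$. Over all networks with $\chi\le\chi_0$ and $\Delta\ge\Delta_0$, all dimensions and all admissible losses, the best worst-case value of $\mathcal E$ among span algorithms is, up to absolute constants,*

$$
\rho R\min\Big\{1,\ \frac1{\sqrt{\tau_1T}}+\frac1T+\frac{\sqrt{\chi_0}}{\tau_2T}\Big(1+\frac1{p\Delta_0}\Big)\Big\}.
$$

*Proof:* Given in Appendix C. ∎

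Thus no minimum delivery probability is needed for convergence. For $p\ge1/\Delta$, packet errors cost only a constant factor. Below this value, the worst-case number of communication rounds grows as $1/(p\Delta)$.

### D. Allocation of resources between computation and communication

Suppose a local step costs $E_1$ and a communication round costs $E_2$, in time or energy. The total cost is $T(\tau_1E_1+\tau_2E_2)$.

**Corollary 2.** *For $0<\varepsilon\le\rho R$, the choice $\tau_2=\lceil H\rceil$ and $\tau_1=T=\lceil(252+C_0)\rho R/\varepsilon\rceil$ gives $\mathcal E\le\varepsilon$ at total cost*

$$
O\Big(E_1\frac{\rho^2R^2}{\varepsilon^2}+E_2H\frac{\rho R}\varepsilon\Big).
$$

*If $\varepsilon/(\rho R)$ is below an absolute constant, no span algorithm achieves a smaller order of cost in the worst case, whatever its allocation.*

*Proof:* With this choice, (8) is at most $(252+C_0)\rho R/T$. Conversely, Corollary 1 forces $\tau_1T=\Omega(\rho^2R^2/\varepsilon^2)$ and $\tau_2T=\Omega(H\rho R/\varepsilon)$. ∎

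The allocation in [1] makes $\tau_2$ as large as the budget permits. By (8), raising $\tau_2$ beyond $H$ improves our bound by at most a constant factor.

### E. Performance comparison

The table lists the communication rounds needed for accuracy $\varepsilon$, in units of $\rho R/\varepsilon$.

| Method | One-sided losses allowed | Rounds |
|---|---|---|
| Reliable links [2], [3] | no | $\sqrt\chi$ |
| Changing graphs, each with condition number at most $\chi$ [4] | no | $\chi$ |
| [2], [3] with every broadcast repeated | yes | $(\sqrt\chi/p)\log(N\chi\rho R/\varepsilon)$ |
| Theorem 1 | yes | $\sqrt\chi\,(1+1/(p\Delta))$ |
| Lower bound, Corollary 1 | yes | $\sqrt\chi\,(1+1/(p\Delta))$ |

The third row follows from a union bound over all links and exchanges. As an example, take a ring of $\Delta$ groups of $\Delta$ devices, with adjacent groups fully connected, and let $p=1/\Delta$. Both $\chi$ and $\sqrt\chi/p$ have order $\Delta^2$, whereas $H$ has order $\Delta$.

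The closest precursor of the term $\sqrt\chi/(p\Delta)$ is [6]. Its gossip time has this order on regular graphs whose edges all have effective resistance $O(1/\Delta)$. That result requires both ends of an edge to update together, and its optimization version requires smooth, strongly convex losses. Theorem 1 needs none of these conditions.

## IV. Conclusions

We have determined, up to absolute constants, the worst-case optimality gap of span algorithms for convex Lipschitz DFL with packet errors. The rate of an error-free network is attainable without acknowledgments whenever $p\Delta\ge1$. The results are theoretical, and the constant $C_0$ produced by the proof is large. Analog transmission, bursty errors and an unknown $p$ are not treated here.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $C$ denotes absolute constants that do not depend on $\delta$. We fix $\delta$ small enough for the finitely many steps that require it. All second moments are finite, since the horizon is finite and the iterates are linear in the subgradients with bounded coefficients.

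For a sequence $x_t$, write $[\![x]\!]_M^2=\sum_t\mathbb E\|x_t\|_M^2$. The sum runs over $0\le t<k$ inside the solver and over $0\le t<K$ in Algorithm 1. For link variables, $\|D\|^2=\sum_{(i,j)}\ell_{ij}\|D_{ij}\|^2$, summed over ordered pairs of neighbors.

The proof rests on five lemmas, which are proved in Appendices D–H.

**Lemma 1.** *Let $\nu=\mathrm{Ex}_h(x)-Lx$, $\vartheta=1/(hp\Delta)$ and $\gamma>0$. Given the past, $\mathbb E\nu=0$ and*

$$
\mathbb E\|\nu\|^2_{(L+\gamma I)^{-1}}\le2\Big(\vartheta+\frac{\psi_h\vartheta^2}\gamma\Big)\|D\|^2,\qquad
\mathbb E\|J\nu\|^2\le2\psi_h\vartheta^2\|D\|^2.
$$

**Lemma 2.** *Apply $\mathrm{Ex}_h$ to $x_0,x_1,\dots$ with one memory that starts at zero. Let $x'_t$ be any sequence with $x'_0=0$. If $x_t$ and $x'_t$ are determined before the $t$-th exchange, then*

$$
[\![D]\!]^2\le16[\![x-x']\!]_L^2+24\psi_h^{-2}[\![x'_{t+1}-x'_t]\!]_L^2.
$$

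**Lemma 3.** *Fix $u$ and let $Y=\|u\|_{L^+}^2$. Then $\mathbb E[J\,\mathrm{Avg}(u)]=Ju$, and*

$$
\begin{gathered}
\mathbb E\|\mathrm{Sol}(u)-L^+u\|_L^2\le C\delta Y,\qquad
\mathbb E\|\Pi\,\mathrm{Avg}(u)\|^2\le C\delta\theta^2Y,\\
\mathbb E\|J(\mathrm{Avg}(u)-u)\|^2\le C\delta\alpha\theta^2Y.
\end{gathered}
$$

**Lemma 4.** *For fixed $y$ and $z$, the output of $\mathrm{Loc}(y,z)$ at device $i$ satisfies*

$$
\mathbb E\Big[\eta(F_i(\tilde w)-F_i(w^*))+\langle z,\tilde w-w^*\rangle+\tfrac12\|\tilde w-y\|^2+\|w^+-w^*\|^2\Big]
\le\|y-w^*\|^2+\frac{2\eta^2\rho^2}n.
$$

**Lemma 5.** *In Algorithm 1, put $e_t=J(a_t-\sigma_t)$ and*

$$
\Xi^2=[\![\tilde w-Jv]\!]^2+\beta[\![w-\bar w]\!]^2+\alpha[\![\Pi(s-\bar s)]\!]^2.
$$

*Then $e_t=(1-\beta)e_{t-1}+\omega_t$, where $\omega_t$ has mean zero given the history before iteration $t$. Moreover, $[\![\Pi a]\!]\le C\sqrt\delta\,\Xi$ and $[\![e]\!]\le C\sqrt{\delta\beta}\,\Xi$.*

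If $K=0$, then $\mathcal E\le\rho R\le2B\rho R/T$, and (14) below holds. Assume from now on that $K\ge1$.

*Step 1: one iteration.* Let $W^*$ have all rows equal to $w^*$, and put $f(x)=\sum_iF_i(x_i)$. Since $w^*$ minimizes $F$, there are $g_i^*\in\partial F_i(w^*)$ with $\sum_ig_i^*=0$. Put $\zeta=-\eta g^*$, so that $J\zeta=0$ and $\|\zeta\|\le\sqrt N\eta\rho\le\sqrt NR$. The function

$$
\Gamma(x)=\eta(f(x)-f(W^*))+\langle\zeta,x\rangle
$$

is convex and nonnegative. Define

$$
\Phi_t=\|w_t-W^*\|^2+\|\bar w_t-W^*\|^2+2\|\Pi s_t-\zeta\|^2+2\|\Pi\bar s_t-\zeta\|^2.
$$

Replacing $(w_t,\bar w_t,s_t,\bar s_t)$ by $(v_t,\bar w_{t+1},\sigma_t,\bar s_{t+1})$ lowers this expression by exactly

$$
2\beta(1-\beta)\|w_t-\bar w_t\|^2+4\alpha(1-\alpha)\|\Pi(s_t-\bar s_t)\|^2. \tag{10}
$$

Since $\beta\le1/2$ and $\alpha\le1/4$, the two coefficients are at least $\beta$ and $\alpha$. We also have

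$$
\begin{aligned}
\langle\sigma_t-a_t,\tilde w_t-W^*\rangle&=\langle\Pi\sigma_t,\tilde w_t\rangle-\langle\Pi a_t,\tilde w_t\rangle-\langle e_t,\tilde w_t-W^*\rangle,\\
2\|\Pi s_{t+1}-\zeta\|^2&=2\|\Pi\sigma_t-\zeta\|^2+\langle\Pi\sigma_t-\zeta,\tilde w_t\rangle+\tfrac18\|\Pi\tilde w_t\|^2,\\
\tfrac12\|\tilde w_t-y_t\|^2&\ge\tfrac14\|\tilde w_t-Jv_t\|^2-\tfrac12\|y_t-Jv_t\|^2,\\
\mathbb E\|y_t-W^*\|^2&=\mathbb E\big[\|v_t-W^*\|^2-\|\Pi v_t\|^2+\|y_t-Jv_t\|^2\big].
\end{aligned}
$$

The last line uses the unbiasedness in Lemma 3. That lemma and (3) also give $\frac32\mathbb E\|y_t-Jv_t\|^2\le\mathbb E\|\Pi v_t\|^2$ for small $\delta$. In addition, $\|\Pi\tilde w_t\|\le\|\tilde w_t-Jv_t\|$.

Sum Lemma 4 over the devices, insert these relations and (10), and sum over $t$. The result is

$$
\begin{aligned}
\sum_t\mathbb E\Gamma(\tilde w_t)+\mathbb E\Phi_K+\frac{\Xi^2}8
\le{}&\Phi_0+\frac{2KN\eta^2\rho^2}n\\
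&+\sum_t\mathbb E\big[\langle\Pi a_t,\tilde w_t\rangle+\langle e_t,\tilde w_t-W^*\rangle\big].
\end{aligned} \tag{11}
$$

*Step 2: the packet errors.* Because $e_t=Je_t$,

$$
\langle e_t,\tilde w_t-W^*\rangle=\langle e_t,\tilde w_t-Jv_t\rangle+(1-\beta)\langle e_t,w_t-\bar w_t\rangle+\langle e_t,\bar w_t-W^*\rangle.
$$

Put $A_t=\mathbb E\langle e_t,\bar w_t-W^*\rangle$. The matrix $\bar w_{t+1}$ is determined before iteration $t+1$. Hence Lemma 5 gives $A_0=0$ and

$$
A_{t+1}=(1-\beta)\big(A_t+\beta\,\mathbb E\langle e_t,w_t-\bar w_t\rangle\big).
$$

It follows that $\sum_t|A_t|\le[\![e]\!]\,[\![w-\bar w]\!]$. The last sum in (11) is therefore at most

$$
[\![\Pi a]\!]\,\Xi+[\![e]\!]\big(\Xi+2\Xi/\sqrt\beta\big)\le C\sqrt\delta\,\Xi^2\le\Xi^2/8.
$$

Now use $\Phi_0\le N(2R^2+4\eta^2\rho^2)$, the value of $\eta$ and the convexity of $\Gamma$. We obtain

$$
K\,\mathbb E\Gamma(\hat w)+\mathbb E\Phi_K\le6NR^2. \tag{12}
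$$

*Step 3: the outputs.* Mixing preserves $s_t+\bar s_t$, so $s_K+\bar s_K=K\hat w/4$. Thus

$$
\mathbb E\|\Pi\hat w\|\le\frac4K\big(\mathbb E\sqrt{\Phi_K}+2\|\zeta\|\big)\le\frac{18\sqrt NR}K. \tag{13}
$$

Comparing each $\hat w_i$ with the mean of the outputs and using the Lipschitz property gives

$$
\sum_iF(\hat w_i)\le f(\hat w)+2\rho\sqrt N\|\Pi\hat w\|\le f(W^*)+\frac{\Gamma(\hat w)}\eta+3\rho\sqrt N\|\Pi\hat w\|.
$$

By (12) and (13),

$$
\mathcal E\le\frac{6R^2}{\eta K}+\frac{54\rho R}K\le\rho R\Big(\frac{60}K+\frac6{\sqrt{Kn}}\Big).
$$

Since $K\ge T/(4B)$ and $n=B\tau_1$, this yields

$$
\mathcal E\le\rho R\Big(\frac{240B}T+\frac{12}{\sqrt{\tau_1T}}\Big). \tag{14}
$$

Finally, $B\le1+4rk/\tau_2$ and $rk\le5H/\delta^2$, which gives (8). ∎

## Appendix B: Proof of Theorem 2

The hard functions are of the kind used in [2], [17], [18]. The dependence on $p$ comes from a path count, as in first-passage percolation.

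Define the *level* of a device as the largest index $l$ for which some vector in its subspace has a nonzero $l$-th coordinate. All levels start at $0$. A delivery raises the level of the receiver at most to that of the sender.

*Local training.* Let $M=\tau_1T+1$, and give every device the loss

$$
F_i(x)=\rho\max\{x_1,\dots,x_M,-R/\sqrt M\}.
$$

Its minimum is $-\rho R/\sqrt M$, attained at a point of norm $R$. The oracle returns the gradient of the first maximizing term. A local step then raises a level by at most one. Every output therefore has $x_M=0$, and its gap is at least $\rho R/\sqrt{\tau_1T+1}$.

*Communication.* Let $Q=\tau_2T$, $p'=\min\{1,p\Delta_{\max}\}$ and

$$
M=1+\min\{T,\lceil6Qp'/d\rceil\}.
$$

Write $x_0$ for the constant $R/\sqrt M$. For $1\le l\le M$, call $\rho|x_l-x_{l-1}|/\sqrt M$ the $l$-th term. Devices in the first set hold the sum of the odd terms, and devices in the second set hold the sum of the even terms. All other devices hold zero. The oracle uses $\operatorname{sign}(0)=0$.

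Each coordinate occurs at most once in each $F_i$, so $F_i$ is $\rho$-Lipschitz. The minimum of $F$ is $0$, attained at a point of norm $R$. If $x_M=0$, the triangle inequality gives $F(x)\ge\rho R/(4M)$.

A local step can raise a level only from $l-1$ to $l$, and only at a device that holds term $l$. No device holds two consecutive terms. The maximum level thus grows by at most one per update round, and level $M$ is unreachable if $M=T+1$.

Otherwise, put $h=(M-1)d\ge6Qp'$. Suppose device $i$ ends at level $M$. Trace level $M$ back to a device that created it, then trace that device's level $M-1$ back in the same way, and so on. Successive creators lie in opposite sets. Hence there is a walk of $h$ hops ending at $i$ whose hops are delivered in strictly increasing communication rounds.

If $p'=1$, no such walk exists, because $h>Q$. If $p'<1$, independence across rounds bounds its probability by

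$$
\Delta_{\max}^h\binom Qhp^h\le\Big(\frac{\mathrm eQp'}h\Big)^h\le\frac12.
$$

In all cases the expected gap is at least $\rho R/(8M)$. Furthermore,

$$
\frac1M\ge\frac1{2T},\qquad \frac1M\ge\frac18\min\Big\{1,\frac d{Qp'}\Big\},\qquad \frac1{p'}\ge\frac12\Big(1+\frac1{p\Delta_{\max}}\Big).
$$

Choosing the instance with the larger of the two lower bounds proves (9). ∎

## Appendix C: Proof of Corollary 1

The upper bound follows from Theorem 1 and from the output $0$, whose gap is at most $\rho R$. For the lower bound, Theorem 2 shows that it suffices to find a network with

$$
\chi\le\chi_0,\qquad \Delta\ge\Delta_0,\qquad \Delta_{\max}\le2\Delta_0,\qquad d\ge\sqrt{\chi_0}/2.
$$

If $\chi_0<4$, take the complete graph on $\Delta_0+1$ devices with $P=J$. It has $\chi=d=1$ and $\Delta=\Delta_{\max}=\Delta_0$.

If $\chi_0\ge4$, let $h=\lfloor\sqrt{\chi_0}/2\rfloor$. Place $4h$ groups of $\Delta_0$ devices on a cycle, and join adjacent groups completely. Let $P$ be the adjacency matrix divided by $2\Delta_0$. Then $\Delta=\Delta_{\max}=2\Delta_0$ and

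$$
1-\lambda_2=1-\cos\frac{\pi}{2h}\ge\frac1{2h^2},
$$

so $\chi\le4h^2\le\chi_0$. Groups $1,\dots,h$ and groups $2h+1,\dots,3h$ each contain $N/4$ devices. Their distance is $h+1\ge\sqrt{\chi_0}/2$. ∎

## Appendix D: Proof of Lemma 1

Write $\psi=\psi_h$. Row $i$ of $\nu$ is $\sum_j\ell_{ij}(\xi_{ij}/\psi-1)D_{ij}$. Each factor $\xi_{ij}/\psi-1$ has mean zero and variance $o=(1-\psi)/\psi$. The contributions of different edges are independent, and each edge contributes two terms. Hence, for every positive semidefinite $M$,

$$
\mathbb E\|\nu\|_M^2\le2o\,\max_{i\sim j}(\ell_{ij}M_{ii})\,\|D\|^2. \tag{15}
$$

Since $\psi\ge1-\mathrm e^{-hp}$,

$$
\frac o\psi=\frac{1-\psi}{\psi^2}\le\frac1{4\sinh^2(hp/2)}\le\frac1{(hp)^2}.
$$

Together with $\psi\le hp$, this gives $o/\Delta^2\le\psi\vartheta^2$ and $o/\Delta\le\vartheta$.

For $M=J$ we have $\ell_{ij}M_{ii}\le1/(\Delta N)\le\Delta^{-2}$, which proves the second bound.

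For $M=(L+\gamma I)^{-1}$, the series $M=\sum_{l\ge0}(I-L)^l/(1+\gamma)^{l+1}$ shows that $M$ has nonnegative entries and column sums $1/\gamma$. The $(i,i)$ entry of $(L+\gamma I)M=I$ then gives

$$
(L_{ii}+\gamma)M_{ii}=1+\sum_{j\sim i}\ell_{ij}M_{ji}\le1+\frac1{\Delta\gamma}.
$$

As $\ell_{ij}\le L_{ii}/\Delta$, we get $\ell_{ij}M_{ii}\le\Delta^{-1}+\Delta^{-2}/\gamma$. Substituting in (15) proves the first bound. ∎

## Appendix E: Proof of Lemma 2

Write $\psi=\psi_h$ and $(\nabla x)_{ij}=x_i-x_j$, so that $\|\nabla x\|^2=2\|x\|_L^2$. Let $c_t$ be the memory before the $t$-th exchange, and put $U_t=\mathbb E\|c_t-\nabla x'_t\|^2$. Each entry is refreshed with probability $\psi$, so

$$
\mathbb E\|c_{t+1}-\nabla x'_t\|^2=(1-\psi)U_t+2\psi\,\mathbb E\|x_t-x'_t\|_L^2.
$$

Young's inequality with weights $1+\psi/2$ and $1+2/\psi$ gives

$$
U_{t+1}\le\Big(1-\frac\psi2\Big)U_t+3\psi\,\mathbb E\|x_t-x'_t\|_L^2+\frac6\psi\,\mathbb E\|x'_{t+1}-x'_t\|_L^2.
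$$

Since $U_0=0$, summation yields

$$
\sum_tU_t\le6[\![x-x']\!]_L^2+12\psi^{-2}[\![x'_{t+1}-x'_t]\!]_L^2.
$$

The claim follows from $\mathbb E\|D_t\|^2\le2U_t+4\mathbb E\|x_t-x'_t\|_L^2$. ∎

## Appendix F: Proof of Lemma 3

Put $x^*=L^+u$, so that $Y=\|x^*\|_L^2$ and $g_t=L(x_t-x^*)-Ju+\nu_t$. Apply Lemma 1 with $\vartheta\le\delta$ and $\gamma=q\ge\psi_r/4$:

$$
[\![\nu]\!]^2_{(L+qI)^{-1}}\le10\delta[\![D]\!]^2,\qquad [\![J\nu]\!]^2\le2\delta^2\psi_r[\![D]\!]^2. \tag{16}
$$

*Step 1: nonzero modes.* Take an orthonormal eigenbasis of $L$. Fix one eigenvector with eigenvalue $\mu\in[\theta^2,1/4]$, and one of the $m$ coordinates. Let $x,y,\bar x,z,\nu$ denote the corresponding scalar components of

$$
x_t-x^*,\quad y_t-x^*,\quad \bar x_t-x^*,\quad z_t-\theta x^*,\quad \nu_t.
$$

By (6), their next values are

$$
z'=z-\mu x-\nu,\qquad y'=(1-\mu)x-\nu,\qquad \bar x'=(1-q)\bar x+qx.
$$

Also $z=\theta x+q(x-\bar x)+(1-\theta-q)(x-y)$, which implies

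$$
2xz\ge(1+\theta)x^2-q\bar x^2-(1-q)y^2+q(x-\bar x)^2.
$$

Define $V=z^2+\mu(1-q)y^2+(\mu+\mu^2/(4q))\bar x^2$. Conditionally on the past,

$$
\begin{aligned}
\mathbb EV'-V\le{}&-2\mu xz+\mu^2x^2+\mu(1-q)\big[(1-\mu)^2x^2-y^2\big]\\
&+\Big(\mu q+\frac{\mu^2}4\Big)\big[x^2-\bar x^2-(1-q)(x-\bar x)^2\big]+2\mathbb E\nu^2\\
\le{}&-\frac\mu{16}\big[(\theta+\mu)x^2+(q+\mu)(x-\bar x)^2\big]+2\mathbb E\nu^2.
\end{aligned}
$$

In the last step, the coefficient of $x^2$ is $-\mu\theta+\mu^2[\frac54-(1-q)(2-\mu)]$, and $(1-q)(2-\mu)\ge21/16$ because $q,\mu\le1/4$.

Since $\theta^2\le\mu$, the initial value of $V$ is at most $3\mu(q+\mu)/q$ times the squared component of $x^*$. Multiply the inequality by $16/(q+\mu)$ and use $(\theta+\mu)/(q+\mu)\ge\theta/q$. Summing over time, modes and coordinates and applying (16), we obtain

$$
S:=\frac\theta q[\![x-x^*]\!]_L^2+[\![x-\bar x]\!]_L^2\le\frac{48Y}q+320\,\delta[\![D]\!]^2. \tag{17}
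$$

In (17) and below, $x$ and $\bar x$ again denote the iterates of (6).

*Step 2: the memory error.* There are two cases.

- If $q=\psi_r/4$, Lemma 2 with $x'=\bar x$ gives $[\![D]\!]^2\le18S$. For small $\delta$, (17) yields $S\le CY/q$ and $\psi_r[\![D]\!]^2\le CY$. In this case $\psi_rk\ge4\theta k\ge1$.
- If $q=\theta>\psi_r/4$, Lemma 2 with $x'=0$ gives $[\![D]\!]^2\le32S+32kY$. Since $k\le2/(\delta\theta)$, (17) again yields $S\le CY/q$, and then $[\![D]\!]^2\le CkY$. In this case $\psi_rk\le8/\delta$.

Moreover, $4\alpha=1-(1-\psi_r)^k\ge\frac12\min\{1,\psi_rk\}$. In both cases, therefore,

$$
[\![x-x^*]\!]_L^2\le CY/\theta,\qquad \psi_r[\![D]\!]^2\le C\alpha Y/\delta. \tag{18}
$$

Jensen's inequality now gives $\mathbb E\|\mathrm{Sol}(u)-x^*\|_L^2\le CY/(k\theta)\le C\delta Y$.

*Step 3: the network average.* Run (6) on scalars with $g_0=-1$ and $g_t=0$ for $t\ge1$, and call the resulting $x$-sequence $\iota_t$. Then $z_t=1$ for $t\ge1$. By induction, $\iota_t$, $y_t$ and $\bar x_t$ lie in $[0,1/\theta]$.

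For $t\ge1$, the quantity $(1-q)y_t+\bar x_t\in[0,2/\theta]$ changes by $1-\theta y_t$ in one step. Hence $\theta\sum_{l=1}^{t+1}y_l\ge t+1-2/\theta$. Since $y_1=1$ and $y_{l+1}=\iota_l$ for $l\ge1$, we get $\sum_{l=1}^t\iota_l\ge t/\theta-2/\theta^2$. As $k\ge10/\theta$,

$$
\kappa=\frac1k\sum_{t<k}\sum_{l=1}^t\iota_l\ge\frac{k-1}{2\theta}-\frac2{\theta^2}\ge\frac k{4\theta}.
$$

By linearity and $Jg_t=J\nu_t-Ju$,

$$
J\,\mathrm{Sol}(u)=\kappa Ju-\sum_{t<k}\kappa_tJ\nu_t,\qquad
\kappa_t=\frac1k\sum_{l=1}^{k-1-t}\iota_l\in[0,1/\theta].
$$

The $\nu_t$ are martingale differences. So $J\,\mathrm{Avg}(u)$ is unbiased, and (16) and (18) give

$$
\mathbb E\|J(\mathrm{Avg}(u)-u)\|^2\le\frac{16}{k^2}[\![J\nu]\!]^2\le C\delta\alpha\theta^2Y.
$$

Finally, (3) gives $\|\Pi\,\mathrm{Avg}(u)\|\le4\|\mathrm{Sol}(u)\|_L/k$. The second moment of this quantity is at most $CY/k^2\le C\delta\theta^2Y$. ∎

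## Appendix G: Proof of Lemma 4

The point $x_{l+1}$ minimizes the $(n+1)$-strongly convex function $\langle\eta g_l+z,x\rangle+\frac12\|x-y\|^2+\frac n2\|x-x_l\|^2$. Comparing with $w^*$ gives

$$
\begin{aligned}
&\langle\eta g_l+z,x_{l+1}-w^*\rangle+\tfrac12\|x_{l+1}-y\|^2+\tfrac n2\|x_{l+1}-x_l\|^2\\
&\qquad\le\tfrac12\|y-w^*\|^2+\tfrac n2\|x_l-w^*\|^2-\tfrac{n+1}2\|x_{l+1}-w^*\|^2.
\end{aligned}
$$

By convexity and the Lipschitz property,

$$
\mathbb E\langle g_l,x_{l+1}-w^*\rangle\ge\mathbb E\big[F_i(x_{l+1})-F_i(w^*)-(\rho+\|g_l\|)\|x_{l+1}-x_l\|\big].
$$

After multiplication by $\eta$, the last term is absorbed by $\frac n2\|x_{l+1}-x_l\|^2$. The cost is $\eta^2\mathbb E(\rho+\|g_l\|)^2/(2n)\le2\eta^2\rho^2/n$.

Average over $l$ and apply Jensen's inequality. Apart from this cost, the right-hand side is at most

$$
\|y-w^*\|^2-\tfrac12\|x_n-w^*\|^2-\tfrac12\|\tilde w-w^*\|^2\le\|y-w^*\|^2-\|w^+-w^*\|^2.
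$$

This proves the lemma. ∎

## Appendix H: Proof of Lemma 5

Put $\Lambda=\Xi/(\beta\theta)$. The increment $\sigma_t-\sigma_{t-1}$ is zero for $t=0$, and equals $\tilde w_{t-1}/4-\alpha(s_t-\bar s_t)$ for $t\ge1$. Using $\alpha=\beta^2$ and (3), we get

$$
[\![\Pi(\sigma_t-\sigma_{t-1})]\!]\le\Xi,\qquad [\![L^+(s-\bar s)]\!]_L\le\Lambda. \tag{19}
$$

*Step 1: the reference $u_t$.* Let $\nu_t$ and $D_t$ belong to the exchange $\mathrm{Ex}_{rk}(\phi_t)$. Here $\vartheta\le\delta/k\le\delta^2\theta$ and $\psi_{rk}=4\alpha$. Since $L^+\preceq2(L+\theta^2I)^{-1}$, Lemma 1 gives

$$
[\![\nu]\!]_{L^+}^2\le8\delta[\![D]\!]^2,\qquad [\![J\nu]\!]^2\le8\delta^4\beta^2\theta^2[\![D]\!]^2. \tag{20}
$$

Put $\tilde\phi_t=\phi_t-L^+\sigma_t$, so that $\tilde\phi_0=0$. From $u_t=\sigma_t-L\phi_t-\nu_t$ we obtain

$$
\begin{aligned}
L^+u_t&=-\Pi\tilde\phi_t-L^+\nu_t,\\
\Pi\tilde\phi_{t+1}&=\Pi\big(\mathrm{Sol}(u_t)-L^+u_t\big)-L^+\nu_t-L^+(\sigma_{t+1}-\sigma_t).
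\end{aligned}
$$

Lemma 3, applied conditionally on the past, and (19) then give

$$
[\![u]\!]_{L^+}\le[\![\tilde\phi]\!]_L+[\![\nu]\!]_{L^+},\qquad
[\![\tilde\phi]\!]_L\le C\sqrt\delta\,[\![u]\!]_{L^+}+[\![\nu]\!]_{L^+}+\Lambda. \tag{21}
$$

Next apply Lemma 2 with $x'_t=L^+\bar s_t$. We have

$$
\phi_t-x'_t=\tilde\phi_t+(1-\alpha)L^+(s_t-\bar s_t),\qquad x'_{t+1}-x'_t=\alpha L^+(s_t-\bar s_t).
$$

Hence $[\![D]\!]\le C([\![\tilde\phi]\!]_L+\Lambda)$. Combining this with (20) and (21) yields

$$
[\![\tilde\phi]\!]_L\le C\sqrt\delta\,\big([\![\tilde\phi]\!]_L+\Lambda\big)+\Lambda.
$$

For small $\delta$, each of $[\![\tilde\phi]\!]_L$, $[\![D]\!]$ and $[\![u]\!]_{L^+}$ is thus at most $C\Lambda$. In particular,

$$
\beta\theta[\![u]\!]_{L^+}\le C\,\Xi,\qquad [\![J\nu]\!]\le C\delta^2\,\Xi. \tag{22}
$$

*Step 2: the estimate $a_t$.* By the definition of $b_t$ and by (3), (19) and (22),

$$
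\theta[\![b]\!]_{L^+}\le[\![\Pi a]\!]+C\,\Xi.
$$

Lemma 3 gives $[\![\Pi a]\!]\le C\sqrt\delta\,\theta[\![b]\!]_{L^+}$. For small $\delta$, it follows that $\theta[\![b]\!]_{L^+}\le C\,\Xi$ and $[\![\Pi a]\!]\le C\sqrt\delta\,\Xi$.

Since $Ju_t=J\sigma_t-J\nu_t$, we have

$$
e_t=(1-\beta)e_{t-1}+\omega_t,\qquad \omega_t=J(a_t-b_t)-\beta J\nu_t.
$$

By Lemmas 1 and 3, both parts of $\omega_t$ have mean zero given the history before iteration $t$. Lemma 3 and (22) give $[\![\omega]\!]\le C\sqrt\delta\,\beta\,\Xi$. Finally,

$$
\mathbb E\|e_t\|^2=(1-\beta)^2\,\mathbb E\|e_{t-1}\|^2+\mathbb E\|\omega_t\|^2,\qquad e_{-1}=0,
$$

so $[\![e]\!]^2\le[\![\omega]\!]^2/\beta\le C\delta\beta\,\Xi^2$. ∎
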